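\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{{\large \textbf{AN ELEMENTARY REDUCTION OF THE THREE-POINT SEMIDEFINITE BOUND FOR MIXED BINARY/TERNARY CODES}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\small \textbf{Abstract.} Let $N(n_2,n_3,d)$ be the largest size of a code with $n_2$ binary coordinates, $n_3$ ternary coordinates and minimum distance at least $d$. Litjens bounded this number by a semidefinite program on sets of at most three words, and reduced that program to polynomial size using the representation theory of symmetric groups and wreath products. We derive the same reduced program, for all $n_2,n_3$ and $d$, by elementary linear algebra. Repeatedly replacing an eigenvector $h$ by $h-gh$, for suitable involutions $g$, brings it into one of polynomially many small explicit subspaces. The blocks belonging to these subspaces are given by one product formula. We also recover Litjens' representative sets. His numerical computations are not repeated.}\\

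\noindent \textbf{Key words:} mixed binary/ternary code, semidefinite programming, block diagonalization, Terwilliger algebra

\noindent \textbf{MSC 2020:} 94B65, 05E30, 90C22

\section{Introduction}\label{section:intro}

Write $\Z_+=\{0,1,2,\dots\}$ and fix $n_2,n_3,d\in\Z_+$. The elements of
\[
X\coloneqq\{0,1\}^{n_2}\times\{0,1,2\}^{n_3}
\]
are \textit{words}, and the subsets of $X$ are \textit{codes}. The \textit{distance} $d_H(u,v)$ counts the coordinates where $u$ and $v$ differ, and the \textit{weight} of a word counts its nonzero coordinates. The all-zero word is written $\zero$. We are interested in $N(n_2,n_3,d)$, the largest size of a code in which distinct words have distance at least $d$.

For $k\geq1$, let $\CC_k$ consist of the codes with at most $k$ words. Given $x:\CC_k\to\R$ and $D\in\CC_k$, put
\[
S(D)\coloneqq\{C\in\CC_k\mid C\supseteq D,\ |D|+2|C\setminus D|\leq k\},\qquad M_D(x)\coloneqq\big(x(C\cup C')\big)_{C,C'\in S(D)}.
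\]
Litjens \cite{litjens} studied the number
\begin{align}\label{eq:program}
&N_k(n_2,n_3,d)\coloneqq\sup_x\sum_{v\in X}x(\{v\}),\text{ taken over all }x:\CC_k\to\R\text{ with}\\
&\text{(i) }x(\emptyset)=1,\nonumber\\
&\text{(ii) }x(C)=0\text{ whenever }C\text{ has two distinct words at distance less than }d,\nonumber\\
&\text{(iii) }M_D(x)\text{ positive semidefinite for all }D\in\CC_k.\nonumber
\end{align}
It is an upper bound for the usual reason.

\begin{proposition}[\cite{litjens}]
$N(n_2,n_3,d)\leq N_k(n_2,n_3,d)$ for every $k\geq 1$.
\end{proposition}
\begin{proof}
Take an optimal code, and let $x$ be $1$ on its subsets and $0$ elsewhere. Then (i) and (ii) hold, and (iii) follows from $x(C\cup C')=x(C)x(C')$. The objective value is the size of the code.
\end{proof}

The main result of \cite{litjens}, developed in Sections 3 and 4 of that paper, turns (\ref{eq:program}) for $k=3$ into an equivalent program of polynomial size with efficiently computable coefficients. Our aim is a short proof of this result. We first state it, with the blocks in closed form.

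Let $Q$ be the set of monomials of degree $n_2$ in the variables $a_0,\dots,a_3$ and of degree $n_3$ in the variables $b_0,\dots,b_4$. For $\mu\in Q$, let $\delta(\mu)$ be its total degree in $a_1,a_2,b_1,b_2,b_4$. A function $y:Q\to\R$ is extended linearly to the span of $Q$, and is applied to matrices entry by entry. Call $y$ \textit{symmetric} if it does not change when the indices $1,2,3$ are permuted, in the same way for the $a_i$ and the $b_i$.

Let $\Lambda\coloneqq\{(p,q,r)\in\Z_+^3\mid 2p\leq n_2,\ 2q+r\leq n_3\}$. For $\lambda=(p,q,r)\in\Lambda$ we always write
\[
m_2\coloneqq n_2-2p,\qquad m_3\coloneqq n_3-2q-r,\qquad I_\lambda\coloneqq\{0,\dots,m_2\}\times\{0,\dots,m_3\}.
\]
Let $F_\lambda$ be the $I_\lambda\times I_\lambda$ matrix whose entry in row $(i,j)$ and column $(i',j')$ is the coefficient of $s^it^j(s')^{i'}(t')^{j'}$ in
\begin{equation}\label{eq:F}
\begin{split}
&2^{p+2q+r}\,(a_0a_3-a_1a_2)^p\,\big(b_0(b_3+b_4)-2b_1b_2\big)^q\,(b_3-b_4)^r\\
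&\qquad\cdot(a_0+sa_1+s'a_2+ss'a_3)^{m_2}\,\big(b_0+2tb_1+2t'b_2+2tt'(b_3+b_4)\big)^{m_3}.
\end{split}
\end{equation}
Finally, for $0\leq i\leq n_2$ and $0\leq j\leq n_3$, put
\begin{equation}\label{eq:theta}
\theta_{i,j}\coloneqq(a_0+a_1)^{n_2-i}(a_0-a_1)^i(b_0+2b_1)^{n_3-j}(b_0-b_1)^j.
\end{equation}

\begin{theorem}\label{thm:main}
For all $n_2,n_3,d\in\Z_+$, the number $N_3(n_2,n_3,d)$ is the supremum of $z\coloneqq|X|\,y(a_0^{n_2}b_0^{n_3})$ over the symmetric $y:Q\to\R$ such that
\begin{itemize}
\item[\textup{(a)}] $y(\mu)\geq0$ for all $\mu\in Q$, with equality if $0<\delta(\mu)<d$;
\item[\textup{(b)}] $y(F_\lambda)$ is positive semidefinite for all $\lambda\in\Lambda$;
\item[\textup{(c)}] $y(\theta_{i,j})\geq0$ for all $(i,j)\neq(0,0)$, and $\begin{pmatrix}1&z\\ z&|X|\,y(\theta_{0,0})\end{pmatrix}$ is positive semidefinite.
\end{itemize}
In \textup{(b)}, the rows and columns $(i,j)$ with $0<p+q+r+i+j<d$ may be deleted. The program has integer coefficients and can be written down in time polynomial in $n_2+n_3$.
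\end{theorem}

The substance lies in (b). A symmetric matrix that is not positive semidefinite has a negative eigenvalue, and a single eigenvector witnesses this. So there is no need to decompose $\R^X$. It is enough to find small subspaces such that each eigenspace meets one of them nontrivially. Lemma \ref{lem:greedy} does so by a greedy argument.

Sections \ref{section:prelim}--\ref{section:coef} contain the complete proof of Theorem \ref{thm:main}. Section \ref{section:table} checks that the blocks are those of \cite{litjens}. That paper also shows that the vectors defining the blocks form representative sets. We do not need this fact, but the appendix deduces it from the same lemma.

\subsection{Comparison with earlier proofs}

The proof in \cite{litjens} specializes the method of Litjens, Polak and Schrijver \cite{lps}, which builds on work of Gijswijt \cite{gijswijt}. It uses the theorems of Maschke and Schur, the classification of Specht modules, the semistandard basis theorem, a passage from symmetric groups to wreath products, and an algorithm for evaluating sums over pairs of tableaux. None of these is used here.

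The mixed case can also be obtained by tensoring the block diagonalizations of Schrijver \cite{schrijver} for binary words and of Gijswijt, Schrijver and Tanaka \cite{gst} for nonbinary words. Schrijver's proof is already linear-algebraic, and Srinivasan \cite{srinivasan} gave a constructive version of it. Both build an orthogonal basis of the whole space out of chains of vectors, compute the norms along the chains, and find the coefficients by binomial inversion. Srinivasan also obtains such a basis quickly from the representation theory of $\mathfrak{sl}_2$ and $S_n$, and Vallentin \cite{vallentin} derives the blocks from Dunkl's results on Hahn polynomials. Our proof of Theorem \ref{thm:main} needs no basis of the whole space for (b), no orthogonality between different blocks, no dimension count and no binomial identity. Polynomial size alone also follows from the regular $*$-representation \cite{kps}, but this replaces (b) by one matrix of order $|Q|$. For $n_2=n_3=7$ that order is $39600$, while the blocks in (b) have order at most $64$.

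Several ingredients are known. In the binary case, the vectors (\ref{eq:xi}) below are the products of singlets and symmetric states familiar from quantum information theory; see for instance \cite{cem}. They appear in \cite[Section 5]{gijswijt}, together with the encoding of orbits by monomials and the power of a determinant seen in (\ref{eq:F}). The map $h\mapsto h-gh$ is Young's antisymmetrizer for a column of height two. Kurpisz, Lepp\"anen and Mastrolilli \cite{klm} test positive semidefiniteness of symmetric moment matrices on structured eigenvectors, which they obtain by summing over permutations. Condition (c) comes from Delsarte's argument \cite{delsarte}, applied to mixed codes in \cite{bhos}. The statement of Lemma \ref{lem:greedy} can itself be read off from the classical theory. What we contribute is its direct proof, and the observation that it can replace that theory in the reduction.

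\section{Preliminaries on orbits of triples}\label{section:prelim}

From now on $k=3$. Let $G$ be the group of permutations of $X$ generated by the permutations of the letters in a single coordinate, the permutations of the binary coordinates and the permutations of the ternary coordinates. It preserves distances and is transitive on $X$. Let $H$ be the stabilizer of $\zero$. Both groups act on $\R^X$ by permutation matrices.

We say that an ordered triple of letters has \textit{type} $0$ if its letters are all equal, and type $4$ if they are all different. Otherwise one letter differs from the other two, and the type is the position $1$, $2$ or $3$ of that letter. For $u,v,w\in X$ define
\[
\mu(u,v,w)\coloneqq\prod_{l\text{ binary}}a_{\operatorname{type}(u_l,v_l,w_l)}\prod_{l\text{ ternary}}b_{\operatorname{type}(u_l,v_l,w_l)}\ \in Q.
\]
Note that $d_H(u,v)=\delta(\mu(u,v,w))$.

\begin{lemma}\label{lem:orbits}
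The map $\mu:X^3\to Q$ is onto, and its fibres are the $G$-orbits. The equation
\begin{equation}\label{eq:xy}
x(\{u,v,w\})=y(\mu(u,v,w))
\end{equation}
gives a bijection between the $G$-invariant functions $x$ on $\CC_3\setminus\{\emptyset\}$ and the symmetric functions $y$ on $Q$.
\end{lemma}
\begin{proof}
The types $0,\dots,3$ occur over two letters, and all five types occur over three. Two triples of letters have the same type exactly when a permutation of the alphabet carries one to the other. As $\mu$ records how many binary and how many ternary coordinates have each type, the first claim follows.

Reordering $u,v,w$ permutes the types $1,2,3$. Hence an invariant $x$ determines a symmetric $y$. Conversely, if $y$ is symmetric, then the right side of (\ref{eq:xy}) does not depend on the order of $u,v,w$. Since moreover $\mu(u,u,v)=\mu(v,v,u)$, it depends only on the set $\{u,v,w\}$.
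\end{proof}

\section{Reduction of the optimization problem}\label{section:reduction}

The feasible region of (\ref{eq:program}) is convex, and $G$ preserves both this region and the objective. By averaging we may restrict to $G$-invariant $x$. Fix such an $x$ with $x(\emptyset)=1$, and let $y$ be given by (\ref{eq:xy}). The objective value is then $z$, and (ii) says that $y(\mu)=0$ whenever $0<\delta(\mu)<d$.

For $|D|\geq2$ the matrix $M_D(x)$ has the single entry $x(D)$. For $|D|=1$, the number $x(D)$ is a diagonal entry of $M_D(x)$, so it is nonnegative as well when (iii) holds. Also, the matrices $M_D(x)$ with $|D|=1$ agree up to reordering their index sets, because $G$ is transitive. Therefore
\begin{equation}\label{eq:feasible}
x\text{ is feasible}\iff\text{(a) holds, and }M_{\{\zero\}}(x)\text{ and }M_\emptyset(x)\text{ are positive semidefinite.}
\end{equation}

\subsection{A code of size one}\label{subsection:one}

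We index $M_{\{\zero\}}(x)$ by $X$, letting $u$ stand for $\{\zero,u\}$. It is a symmetric matrix that commutes with $H$.

Two kinds of involutions in $H$ will be used. A \textit{flip} interchanges the letters $1$ and $2$ in one ternary coordinate. A \textit{swap} interchanges two binary coordinates or two ternary coordinates. We say that $g$ \textit{negates} a vector $h$ if $gh=-h$.

Let $\lambda=(p,q,r)\in\Lambda$. Group the first $2p$ binary coordinates and the first $2q$ ternary coordinates into consecutive \textit{pairs}, and let $R$ be the set of the last $r$ ternary coordinates. The other $m_2+m_3$ coordinates are \textit{free}. Define $T_\lambda$ as the space of vectors in $\R^X$ that are
\begin{itemize}
\item[(T1)] negated by the flips in $R$ and fixed by all other flips,
\item[(T2)] negated by the swap of each pair,
\item[(T3)] fixed by every swap of two free coordinates.
\end{itemize}

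\begin{lemma}\label{lem:greedy}
Every nonzero $H$-invariant subspace $W$ of $\R^X$ contains a nonzero vector of some $T_\lambda$.
\end{lemma}
\begin{proof}
If an involution $g\in H$ does not fix $h\in W$, then $h-gh$ is a nonzero vector in $W$ that is negated by $g$. It inherits every equation $g'h=\pm h$ in which $g'$ commutes with $g$.

Start with any nonzero $h\in W$. Run through the flips $g$, replacing $h$ by $h-gh$ whenever $gh\neq h$. Flips commute, so afterwards each of them fixes or negates $h$. Let $R$ be the set of coordinates whose flip negates $h$, and call all other coordinates free.

As long as some swap $g$ of two free coordinates has $gh\neq h$, replace $h$ by $h-gh$, and make these two coordinates a pair, no longer free. All equations obtained earlier survive this step. Indeed, $g$ commutes with the swaps of the earlier pairs and with the flips outside the new pair. If the new pair is ternary, then its two flips both fix $h$ and are interchanged by conjugation with $g$, so they both fix $gh$.

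When the process stops, $h$ satisfies (T1)--(T3) for the set $R$ and the pairs just found. A permutation of the coordinates, belonging to $H$, moves these to their standard positions.
\end{proof}

It is easy to write down the vectors of $T_\lambda$. Identify $\R^X$ with $(\R^2)^{\otimes n_2}\otimes(\R^3)^{\otimes n_3}$. Let $e_0,e_1$ and $f_0,f_1,f_2$ be the unit vectors of $\R^2$ and $\R^3$, and put
\[
f_\pm\coloneqq f_1\pm f_2,\qquad\omega_2\coloneqq e_0\otimes e_1-e_1\otimes e_0,\qquad\omega_3\coloneqq f_0\otimes f_+-f_+\otimes f_0.
\]
Condition (T1) confines each tensor factor in $R$ to the line $\R f_-$, and each other ternary factor to the plane $\R f_0+\R f_+$. The antisymmetric tensors in the tensor square of a plane form a line, so (T2) confines each pair to $\R\omega_2$ or $\R\omega_3$. Condition (T3) asks for symmetric tensors on the free binary and on the free ternary coordinates. A basis of the symmetric tensors in $(\R^2)^{\otimes m}$ is formed by the sums of all words of a given weight, that is, by the coefficients of $(e_0+se_1)^{\otimes m}$ as a polynomial in $s$. The same holds with $f_0,f_+$ in place of $e_0,e_1$. So the coefficients $\xi_{\lambda,i,j}$ of
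\begin{equation}\label{eq:xi}
\begin{split}
\xi_\lambda(s,t)&\coloneqq\omega_2^{\otimes p}\otimes(e_0+se_1)^{\otimes m_2}\otimes\omega_3^{\otimes q}\otimes(f_0+tf_+)^{\otimes m_3}\otimes f_-^{\otimes r}\\
&\phantom{:}=\sum_{(i,j)\in I_\lambda}\xi_{\lambda,i,j}\,s^it^j
\end{split}
\end{equation}
form a basis of $T_\lambda$. Let $U_\lambda$ be the matrix with these columns. Every word in the support of $\xi_{\lambda,i,j}$ has $p+i$ nonzero binary and $q+r+j$ nonzero ternary coordinates.

\begin{proposition}\label{prop:one}
A real symmetric $X\times X$ matrix $A$ that commutes with $H$ is positive semidefinite if and only if $U_\lambda^TAU_\lambda$ is positive semidefinite for every $\lambda\in\Lambda$.
\end{proposition}
\begin{proof}
Necessity is clear. If $A$ has a negative eigenvalue, then its eigenspace is $H$-invariant. By Lemma \ref{lem:greedy} it contains a nonzero vector $U_\lambda c$, and then $c^TU_\lambda^TAU_\lambda c<0$.
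\end{proof}

\subsection{The empty code}\label{subsection:empty}

View $X$ as the group $(\Z/2\Z)^{n_2}\times(\Z/3\Z)^{n_3}$, whose translations belong to $G$. Its characters form an orthogonal basis of $\C^X$, the trivial character being the all-one vector $\one$. For a character $\chi$ put $\hat x(\chi)\coloneqq\sum_{u\in X}\chi(u)\,x(\{u,\zero\})$.

\begin{proposition}\label{prop:empty}
$M_\emptyset(x)$ is positive semidefinite if and only if $\hat x(\chi)\geq0$ for all $\chi\neq\one$ and $\begin{pmatrix}1&z\\ z&|X|\,\hat x(\one)\end{pmatrix}$ is positive semidefinite.
\end{proposition}
\begin{proof}
We have
\[
M_\emptyset(x)=\begin{pmatrix}1&x(\{\zero\})\one^T\\ x(\{\zero\})\one&B\end{pmatrix},\qquad B_{u,v}=x(\{u,v\})=x(\{v-u,\zero\}),
\]
so $B\chi=\hat x(\chi)\chi$. Each $\chi\neq\one$ is orthogonal to $\one$, and hence $(0,\chi)$ is an eigenvector of $M_\emptyset(x)$ with eigenvalue $\hat x(\chi)$. The orthogonal complement of these eigenvectors has the basis $(1,0)$, $(0,\one)$. In this basis the form $M_\emptyset(x)$ has the stated $2\times2$ matrix.
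\end{proof}

\section{Computation of the coefficients}\label{section:coef}

It remains to express the conditions of Propositions \ref{prop:one} and \ref{prop:empty} in $y$. Both computations split over the coordinates.

\subsection{A code of size one}

Let $K$ be the $X\times X$ matrix with entries $\mu(u,v,\zero)$, so that $M_{\{\zero\}}(x)=y(K)$. By the definition of $\mu$,
\[
K=K_2^{\otimes n_2}\otimes K_3^{\otimes n_3},\qquad K_2\coloneqq\begin{pmatrix}a_0&a_2\\ a_1&a_3\end{pmatrix},\qquad K_3\coloneqq\begin{pmatrix}b_0&b_2&b_2\\ b_1&b_3&b_4\\ b_1&b_4&b_3\end{pmatrix}.
\]
Hence $\xi_\lambda(s,t)^TK\,\xi_\lambda(s',t')$ is a product with one factor for each tensor factor in (\ref{eq:xi}). These factors are
\begin{align*}
\omega_2^T(K_2\otimes K_2)\,\omega_2&=2(a_0a_3-a_1a_2),\\
(e_0+se_1)^TK_2\,(e_0+s'e_1)&=a_0+sa_1+s'a_2+ss'a_3,\\
\omega_3^T(K_3\otimes K_3)\,\omega_3&=4\big(b_0(b_3+b_4)-2b_1b_2\big),\\
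(f_0+tf_+)^TK_3\,(f_0+t'f_+)&=b_0+2tb_1+2t'b_2+2tt'(b_3+b_4),\\
f_-^TK_3\,f_-&=2(b_3-b_4).
\end{align*}
They occur $p$, $m_2$, $q$, $m_3$ and $r$ times, so the product is (\ref{eq:F}). Thus $U_\lambda^TKU_\lambda=F_\lambda$, and by linearity of $y$,
\begin{equation}\label{eq:block}
U_\lambda^TM_{\{\zero\}}(x)\,U_\lambda=y(F_\lambda).
\end{equation}

\subsection{The empty code}

Say that a character $\chi$ has \textit{weight} $(i,j)$ if it is nontrivial on exactly $i$ binary and $j$ ternary coordinates. The sum $\sum_u\chi(u)\mu(u,\zero,\zero)$ is again a product. A coordinate where $\chi$ is trivial contributes $a_0+a_1$ or $b_0+2b_1$, and any other coordinate contributes $a_0-a_1$ or $b_0-b_1$. Therefore
\begin{equation}\label{eq:eigen}
\hat x(\chi)=y(\theta_{i,j})\quad\text{for every }\chi\text{ of weight }(i,j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:one} and (\ref{eq:block}), condition (b) is equivalent to positive semidefiniteness of $M_{\{\zero\}}(x)$. By Proposition \ref{prop:empty} and (\ref{eq:eigen}), condition (c) is equivalent to that of $M_\emptyset(x)$. Now (\ref{eq:feasible}) gives the first assertion.

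Under (a), the row of $M_{\{\zero\}}(x)$ indexed by a word of weight strictly between $0$ and $d$ is zero. Since $\xi_{\lambda,i,j}$ is supported on words of weight $p+q+r+i+j$, the rows and columns to be deleted from $y(F_\lambda)$ are zero.

There are at most $|Q|=\binom{n_2+3}{3}\binom{n_3+4}{4}$ variables. In (b) there are at most $(n_2+1)(n_3+1)^2$ blocks, of order at most $(n_2+1)(n_3+1)$, and (c) has $(n_2+1)(n_3+1)$ conditions. Each of (\ref{eq:F}) and (\ref{eq:theta}) is a product of at most $n_2+n_3$ factors from a fixed list of integer polynomials in $13$ variables. All partial products therefore have polynomially many terms, with coefficients of $O(n_2+n_3)$ bits. So they can be expanded in polynomial time.
\end{proof}

\section{Litjens' blocks and table}\label{section:table}

For $D=\{\zero\}$, the blocks in \cite{litjens} are defined by tensor products of three vectors of the form
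\[
\sum_{\tau'\sim\tau}\ \sum_{c}\operatorname{sgn}(c)\bigotimes_{\text{cells }l}\beta_{\tau'(c(l))}.
\]
Here $\tau$ is a semistandard tableau, $\tau'$ runs over the distinct tableaux obtained by rearranging its rows internally, and $c$ runs over the permutations of the cells that preserve each column. The list $\beta$ is, in turn, $(e_0,e_1)$, $(f_0,f_+)$ and $(f_-)$.

Suppose that $\tau$ has shape $(p+m,p)$ and entries in $\{1,2\}$. Its second row consists of $2$'s. Let $i$ be the number of $2$'s in its first row. If $\tau'$ has a $2$ in one of the first $p$ cells of the first row, then the inner sum vanishes. The other terms add up to a factor $\beta_1\otimes\beta_2-\beta_2\otimes\beta_1$ for each of the first $p$ columns, tensored with the coefficient of $s^i$ in $(\beta_1+s\beta_2)^{\otimes m}$. So the matrix attached in \cite{litjens} to the shapes $(n_2-p,p)$, $(n_3-r-q,q)$, $(r)$ is $U_\lambda$, up to a permutation of the coordinates that lies in $H$ and depends only on $\lambda$. The corresponding block is therefore exactly $y(F_\lambda)$, and the same rows and columns are deleted.

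For $D=\emptyset$, the vectors used in \cite{litjens} are
\[
\eta_{i,j}\coloneqq(e_0+e_1)^{\otimes(n_2-i)}\otimes(e_0-e_1)^{\otimes i}\otimes(f_0+f_+)^{\otimes(n_3-j)}\otimes(f_0-f_1)^{\otimes j},
\]
with the unit vector of $\emptyset$ adjoined to $\eta_{0,0}=\one$. The vector $\eta_{i,j}$ is a combination of characters of weight $(i,j)$. Its block is thus $\|\eta_{i,j}\|^2y(\theta_{i,j})$ if $(i,j)\neq(0,0)$, and the remaining block is the $2\times2$ matrix in (c).

Hence Theorem \ref{thm:main} gives the program from which $131$ of the $135$ new bounds in \cite{litjens} were computed. We have not rerun the solver, and those values continue to rest on the computations reported there. Of the other four bounds, one comes from a computation with $k=4$ that is described neither there nor here. Three are deduced there from other entries by $N(n_2+1,n_3,d)\leq2N(n_2,n_3,d)$.

\section{Appendix}

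Let a finite group act unitarily on a space $V$. A set of matrices with nonzero columns in $V$ is \textit{representative} if the following hold. The submodules generated by the individual columns are irreducible, and $V$ is their orthogonal direct sum. Two of them are isomorphic exactly when the columns belong to the same matrix, and in that case some isomorphism takes the one column to the other. In view of Section \ref{section:table}, the next result contains Propositions 3.1 and 3.2 of \cite{litjens}.

We work over $\C$, where Lemma \ref{lem:greedy} and the basis (\ref{eq:xi}) hold with the same proofs. As all the vectors are real, the statements over $\R$ follow. Let $\A$ be the algebra of $X\times X$ matrices that commute with $H$.

\begin{proposition}
The map $A\mapsto(U_\lambda^TAU_\lambda)_{\lambda\in\Lambda}$ is a linear bijection from $\A$ onto $\bigoplus_\lambda\C^{I_\lambda\times I_\lambda}$. The matrices $U_\lambda$ form a representative set for the action of $H$ on $\C^X$, and the one-column matrices $[\eta_{i,j}]$ form one for the action of $G$.
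\end{proposition}
\begin{proof}
The space $T_\lambda$ is defined by equations $gh=\pm h$ with $g\in H$, so every $A\in\A$ maps it into itself. Restriction gives an algebra homomorphism $\rho:\A\to\bigoplus_\lambda\operatorname{End}(T_\lambda)$ that respects adjoints. If $\rho(A)=0$, then the invariant subspace $(\ker A)^\perp$ meets every $T_\lambda$ trivially, and $A=0$ by Lemma \ref{lem:greedy}.

By Lemma \ref{lem:orbits} and transitivity of $G$, the $H$-orbits on $X\times X$ correspond to the elements of $Q$. So $\dim\A=|Q|$. Telescoping $(m+1)^2=\binom{m+3}{3}-\binom{m+1}{3}$ over $p$ and over $q$ gives
\[
\sum_{\lambda\in\Lambda}|I_\lambda|^2=\binom{n_2+3}{3}\sum_{r=0}^{n_3}\binom{n_3-r+3}{3}=\binom{n_2+3}{3}\binom{n_3+4}{4}=|Q|.
\]
Thus $\rho$ is an isomorphism. This proves the first claim, because $U_\lambda^TAU_\lambda$ is the invertible matrix $U_\lambda^TU_\lambda$ times the matrix of $A|_{T_\lambda}$.

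For columns $\xi,\xi'$ of the same $U_\lambda$, let $E_{\xi'\xi}\in\A$ send $\xi$ to $\xi'$ and annihilate every other column of every $U_\kappa$. These elements multiply like matrix units. The columns of $U_\lambda$ have disjoint supports, so the $E_{\xi\xi}$ are self-adjoint. They sum to the identity, and hence their images $V_\xi$ decompose $\C^X$ orthogonally into $H$-modules.

Now $V_\xi\cap T_\kappa=E_{\xi\xi}T_\kappa$ equals $\C\xi$ if $\kappa=\lambda$, and is zero otherwise. By Lemma \ref{lem:greedy}, every nonzero submodule of $V_\xi$ contains $\xi$. A submodule and its orthogonal complement in $V_\xi$ cannot both do so. Therefore $V_\xi$ is irreducible and generated by $\xi$. The map $E_{\xi'\xi}$ is an isomorphism $V_\xi\to V_{\xi'}$ taking $\xi$ to $\xi'$. On the other hand, any isomorphism from $V_\xi$ to some $V_{\xi''}$ takes $\xi$ to a nonzero vector of $V_{\xi''}\cap T_\lambda$, which forces $\xi''$ to be a column of $U_\lambda$. This proves the second claim.

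For the third, let $W_{i,j}$ be the span of the characters of weight $(i,j)$. These spaces decompose $\C^X$ orthogonally into $G$-modules, and $\eta_{i,j}\in W_{i,j}$. A subspace invariant under translations is spanned by characters, and $H$ permutes the characters of each weight transitively. So each $W_{i,j}$ is irreducible. No two are isomorphic, since the translations act on them by different characters.
\end{proof}

The two variants used in \cite{litjens} follow. Each $V_\xi$ is supported on words of one weight, so discarding the words of weights $1,\dots,d-1$ amounts to discarding columns. The unit vector of $\emptyset$ spans one more trivial $G$-module, and so it joins $\eta_{0,0}$.

\begin{thebibliography}{99}
\small

\bibitem{bhos} A.E. Brouwer, H.O. H\"am\"al\"ainen, P.R.J. \"Osterg{\aa}rd, N.J.A. Sloane, Bounds on mixed binary/ternary codes, \textit{IEEE Transactions on Information Theory} 44 (1998) 140--161.

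\bibitem{cem} J.I. Cirac, A.K. Ekert, C. Macchiavello, Optimal purification of single qubits, \textit{Physical Review Letters} 82 (1999) 4344--4347.

\bibitem{delsarte} P. Delsarte, An algebraic approach to the association schemes of coding theory, \textit{Philips Research Reports Supplements} 10 (1973).

\bibitem{gijswijt} D. Gijswijt, Block diagonalization for algebra's associated with block codes, arXiv:0910.4515.

\bibitem{gst} D. Gijswijt, A. Schrijver, H. Tanaka, New upper bounds for nonbinary codes based on the Terwilliger algebra and semidefinite programming, \textit{Journal of Combinatorial Theory, Series A} 113 (2006) 1719--1731.

\bibitem{kps} E. de Klerk, D.V. Pasechnik, A. Schrijver, Reduction of symmetric semidefinite programs using the regular $*$-representation, \textit{Mathematical Programming} 109 (2007) 613--624.

\bibitem{klm} A. Kurpisz, S. Lepp\"anen, M. Mastrolilli, Sum-of-squares hierarchy lower bounds for symmetric formulations, arXiv:1407.1746.

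\bibitem{litjens} B. Litjens, Semidefinite bounds for mixed binary/ternary codes, \textit{Discrete Mathematics} 341 (2018) 1740--1748. Section and proposition numbers refer to the arXiv version.

\bibitem{lps} B. Litjens, S. Polak, A. Schrijver, Semidefinite bounds for nonbinary codes based on quadruples, \textit{Designs, Codes and Cryptography} 84 (2017) 87--100.

\bibitem{schrijver} A. Schrijver, New code upper bounds from the Terwilliger algebra and semidefinite programming, \textit{IEEE Transactions on Information Theory} 51 (2005) 2859--2866.

\bibitem{srinivasan} M.K. Srinivasan, Symmetric chains, Gelfand--Tsetlin chains, and the Terwilliger algebra of the binary Hamming scheme, \textit{Journal of Algebraic Combinatorics} 34 (2011) 301--322.

\bibitem{vallentin} F. Vallentin, Symmetry in semidefinite programs, \textit{Linear Algebra and its Applications} 430 (2009) 360--369.

\end{thebibliography}

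\end{document}
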